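# Limits of Concavity in Dynamic Programming for Delivery Time Slot Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the value function of the logit slot pricing problem in attended home delivery has a concave extension. Lebedev, Goulart and Margellos state that it has one if the delivery cost is convex-extensible and strictly supermodular and the arrival probability is small. We give a two-slot counterexample that is valid for every arrival probability. We then find a condition on the cost that is necessary and sufficient for their conclusion to hold for all demand parameters that produce no ties.

Next, we ask how far the restriction to small demand can be relaxed when prices are unconstrained and the demand parameters may change between time steps. Concavity is guaranteed for one step exactly when the terminal opportunity costs are supergradients. It is guaranteed for two steps exactly when the terminal value is M♮-concave. With three or more slots, no cost guarantees it for three steps. Finally, given three slots of capacity at least two, we show that for every cost and every arrival probability in $(0,1)$, four steps with suitably changing slot popularities destroy concavity.

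*Keywords:* Dynamic programming, Revenue management, Discrete convex analysis, Gross substitutes

## 1. Introduction

Online grocers deliver within time windows that their customers select in advance. Charging different prices for these windows steers demand towards schedules that are cheap to serve (Asdemir et al., 2009; Yang and Strauss, 2017). The optimal prices solve a dynamic program (DP) whose state records the orders in each slot. This DP is too large to solve exactly, so it matters which functions can represent its value function.

Lebedev et al. (2019b) propose concave functions. Their Theorem 2 states that the value function is concave-extensible at all times, provided that the terminal value is concave-extensible and strictly submodular, every order can be made profitable, and the arrival probability $\lambda$ is small enough. We refer throughout to the arXiv version of October 2019. The result underlies the cutting plane method of Lebedev et al. (2020). It leaves two questions: which costs are admissible, and can a stronger assumption on the cost replace the restriction on $\lambda$?

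We first show that the theorem is false as stated, even with the demand parameters of its accompanying example. We then identify the exact condition on the cost, excluding only parameters at which the seller is indifferent to closing a slot. The condition does not involve submodularity. It holds for all convex quadratic costs, including the affine costs that the original hypotheses exclude. Its closest antecedent is in Lebedev et al. (2019a, Section 3.2), where it is observed that strict concavity inequalities survive for small $\lambda$. The difficulty lies in the inequalities that hold with equality.

For the second question, we let prices be unconstrained and let the demand parameters change over time. For each number of steps, we determine all terminal values that guarantee concavity. For two steps, these are the M♮-concave functions, which are the lattice form of gross substitutes valuations (Fujishige and Yang, 2003; Murota, 2016). For three steps and at least three slots, there are none. With four steps, the impossibility holds at every $\lambda\in(0,1)$. This also restricts what can be proved for time-invariant demand: with three or more slots of capacity at least two, no induction hypothesis that implies concavity is preserved for all slot popularities.

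Earlier structural work on logit pricing includes Dong et al. (2009), who solve the stage problem, and Suh and Aydin (2011), who prove monotonicity of marginal values for two products. Our positive result for two slots is in the spirit of the latter. At fixed prices, Mahajan and van Ryzin (2001) show that stock-out substitution can destroy concavity, and Sun and Udwani (2026) prove submodularity of expected sales under Markov chain choice. These works do not characterise the admissible terminal values.

Section 2 sets up the model and Section 3 states the results. Section 4 proves them, Section 5 gives examples, and Section 6 concludes. Three supporting lemmas are proved in the Appendix.

*Notation:* The $s$-th unit vector is $1_s$, and $1_0:=0$. Inequalities between vectors hold element-wise. The Lambert function $W$ is the inverse of $w\mapsto we^w$ on $\mathbb R_+$.

## 2. Revenue Management Problem Formulation

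We use the model of Lebedev et al. (2019b), but count remaining capacity and remaining time.

### 2.1. Problem Statement

Let $S:=\{1,\dots,n\}$ be the set of slots and let $\bar x$ be the vector of their capacities. If the orders taken so far are $x$, the state is $y:=\bar x-x$. It lies in $Y:=\{y\in\mathbb Z^n\mid 0\le y\le\bar x\}$, and the available slots are $F(y):=\{s\mid y_s>0\}$. At the end of the horizon, the seller pays a delivery cost $C(x)\in\mathbb R$.

In each step, a customer arrives with probability $\lambda\in(0,1]$. The seller sets prices $d_s\in I\cup\{\infty\}$, where $d_s=\infty$ closes slot $s$. Full slots must be closed, and any other slot may be closed. Either $I=[\underline d,\bar d]$, or prices are *unconstrained*, which means $I=\mathbb R$ and $\bar d=\infty$. The customer chooses slot $s$ with probability

$$\Pi_s(d):=\frac{e^{\beta_s-bd_s}}{1+\sum_{j\in S}e^{\beta_j-bd_j}},$$

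and the seller then earns $r+d_s$. We collect the popularities $\beta\in\mathbb R^n$ and the price sensitivity $b>0$ in the demand parameter $\theta:=(\beta,b)$.

### 2.2. Dynamic Programming Formulation

For $V:Y\to\mathbb R$, define the opportunity costs by $\gamma^V_s(y):=V(y)-V(y-1_s)$ if $s\in F(y)$, and $\gamma_s^V(y):=\infty$ otherwise. For $\gamma\in(\mathbb R\cup\{\infty\})^n$, let

$$R_\theta(d,\gamma):=\sum_{s\text{ open}}\Pi_s(d)(r+d_s-\gamma_s),\qquad \phi_\theta(\gamma):=\max_d R_\theta(d,\gamma),$$

where $d$ must close every slot with $\gamma_s=\infty$. The value function with $t$ steps remaining is given by

$$V_0(y):=-C(\bar x-y),\qquad V_t:=\mathcal T_{\theta_t}V_{t-1},\qquad \mathcal T_\theta V(y):=V(y)+\lambda\phi_\theta(\gamma^V(y)).\tag{1}$$

We write $\gamma^t$ for $\gamma^{V_t}$. Lebedev et al. (2019b) consider the *time-invariant* case, in which all $\theta_t$ are equal. The Bellman operator $\mathcal T_\theta$ is monotone and commutes with adding constants.

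Since $V_t(y)$ depends only on states below $y$, the recursion also makes sense for a terminal value on $Y=\mathbb Z_+^n$. This treats all capacities at once.

## 3. Small and Arbitrary Demand Results

### 3.1. Small Demand Result

A *representation* of $y\in Y$ is a finite convex combination $y=\sum_i\mu_iq_i$ with $q_i\in Y$ and all $\mu_i>0$. Every representation satisfies $F(q_i)\subseteq F(y)$.

**Definition 1** (cf. Lebedev et al., 2019b, Definition 2). A function $V$ is *concave-extensible* if every representation satisfies

$$V(y)\ge\sum_i\mu_iV(q_i).\tag{2}$$

**Definition 2.** A concave-extensible function $V$ is *stable* if, whenever (2) holds with equality, $\gamma^V(q_i)\ge\gamma^V(y)$ for all $i$.

By Lemma 5 below, slot $s\in F(y)$ is open in the last step if

$$m_s(y,\theta):=r+\bar d-\gamma^0_s(y)-\phi_\theta(\gamma^0(y))$$

is positive, and closed if it is negative. We exclude ties.

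**Assumption 1.** The set $\Theta$ of possible demand parameters is compact. For each $y\in Y$ and $s\in F(y)$, the number $m_s(y,\theta)$ is non-zero and has the same sign for all $\theta\in\Theta$.

If prices are unconstrained, every compact $\Theta$ satisfies Assumption 1. If demand is time-invariant and $Y$ is finite, the assumption holds for all but finitely many $r$. Indeed, the purchase probabilities sum to less than one, so $r-\phi_\theta(\gamma)$ is strictly increasing in $r$.

**Theorem 1.** *Let $Y$ be finite.*

*(i) If $V_0$ is stable and Assumption 1 holds, there is a $\Lambda>0$ such that $V_t$ is concave-extensible whenever $\lambda t\le\Lambda$ and $\theta_1,\dots,\theta_t\in\Theta$.*

*(ii) If $V_0$ is not stable, then for every $r$ there is a $\theta$ with the following property, both for unconstrained prices and for every sufficiently wide interval $I$. The set $\{\theta\}$ satisfies Assumption 1, and $V_1$ fails to be concave-extensible for all sufficiently small $\lambda$. If $V_0$ is concave-extensible, it fails for every $\lambda\in(0,1]$.*

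Every convex quadratic cost gives a stable $V_0$. To see this, write $V_0(y)=-y^\intercal Qy$ plus an affine term, with $Q$ positive semi-definite. Equality in (2) forces $Q(q_i-y)=0$, so $\gamma^0_s(q_i)=\gamma^0_s(y)$ for all $s\in F(q_i)$. Hence submodularity is not necessary. Section 5 shows that strict submodularity is not sufficient.

### 3.2. Arbitrary Demand Results

We now ask for guarantees that do not depend on the demand. For a function $V$ and a state $y$, let

$$Y_y:=\{z\in Y\mid F(z)\subseteq F(y)\},\qquad \ell_y(z):=V(y)+\sum_{s\in F(y)}\gamma_s^V(y)(z_s-y_s).$$

**Definition 3.** A function $V$ is *self-supporting* if $V\le\ell_y$ on $Y_y$ for every $y\in Y$.

In other words, the hyperplane through a state and its successors is a valid upper bound. Lebedev et al. (2020) use hyperplanes of this type as cuts. The defining inequalities are linear in $V$, so sums and averages of self-supporting functions are self-supporting.

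**Definition 4** (cf. Murota, 2003, Section 6.1). A function $V:\mathbb Z_+^n\to\mathbb R$ is *M♮-concave* if, for all $y,z$ and all $i$ with $y_i>z_i$, there is a $j\in\{s\mid y_s<z_s\}\cup\{0\}$ such that

$$V(y)+V(z)\le V(y-1_i+1_j)+V(z+1_i-1_j).$$

For unconstrained prices, let $\mathcal K_t$ be the set of all $V_0:\mathbb Z_+^n\to\mathbb R$ such that $V_0,\dots,V_t$ are concave-extensible for all $\lambda\in(0,1]$ and all $\theta_1,\dots,\theta_t$. By continuity, excluding $\lambda=1$ would give the same set.

**Theorem 2.** *For unconstrained prices and time-varying demand parameters, the following hold.*

*(i) $\mathcal K_1$ is the set of self-supporting functions.*

*(ii) $\mathcal K_2$ is the set of M♮-concave functions.*

*(iii) For $t\ge3$, we have $\mathcal K_t=\mathcal K_2$ if $n\le2$, and $\mathcal K_t=\emptyset$ if $n\ge3$.*

The negative parts of Theorem 2 use $\lambda$ close to one. One might therefore hope that a good cost and a small $\lambda$ together give a guarantee for all demand parameters. Our last theorem rules this out. Vectors with three entries are padded with zeros when $n>3$.

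**Theorem 3.** *Let $n\ge3$ and $\bar x\ge(2,1,2)$. Fix any cost $C$, any $r$, any $b>0$ and any $\lambda\in(0,1)$. Let prices be unconstrained and let $\theta_t=(L\xi^t,b)$, where*

$$\xi^1=(0,1,1),\quad\xi^2=(1,0,1),\quad\xi^3=(1,1,0),\quad\xi^4=(0,0,\lambda^2).$$

*Then, as $L\to\infty$, we have $V_4(1,1,1)=(3\lambda/b+o(1))L$ and*

$$\frac{V_4(0,1,2)+V_4(2,1,0)}2-V_4(1,1,1)=\left(\frac{\lambda^3(1-\lambda)}{2b}+o(1)\right)L.$$

*Hence $V_4$ is not concave-extensible for large $L$. For each such $L$, the same is true for every sufficiently wide interval $I$.*

The violation is a fixed fraction of the expected profit. For these capacities, the compactness of $\Theta$ in Theorem 1 cannot be dropped for any cost. Since $C$ is arbitrary, we also obtain the following.

**Corollary 4.** *Fix $Y$, $r$, $b$ and $\lambda$ as in Theorem 3, with unconstrained prices. No non-empty class of concave-extensible functions on $Y$ is mapped into itself by $\mathcal T_{(\beta,b)}$ for all $\beta$.*

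## 4. Proofs of Main Results

We first record the properties of the stage problem. Part (iii) is due to Dong et al. (2009) and appears in this form in Lebedev et al. (2019b). Appendix A contains a proof.

**Lemma 5.** *(i) The function $\phi_\theta$ is non-negative and non-increasing. As a function of the finite entries of $\gamma$, it is $1$-Lipschitz in the maximum norm, and it is jointly continuous in these entries and $\theta$.*

*(ii) Let $\gamma_s<\infty$. Every optimal $d$ opens slot $s$ if $r+\bar d-\gamma_s-\phi_\theta(\gamma)$ is positive, and closes it if this number is negative. The price of an open slot is the point of $I$ nearest to $\gamma_s-r+\phi_\theta(\gamma)+1/b$.*

*(iii) For unconstrained prices, $\phi_\theta(\gamma)=b^{-1}W\big(\sum_sa_se^{-b\gamma_s}\big)$, where $a_s:=e^{\beta_s+br-1}$.*

If $Y$ and the horizon are finite, the unconstrained DP uses finitely many prices. Any interval $I$ that contains them gives the same value functions, and gives $m_s(y,\theta_1)\ge1/b$. Our statements about sufficiently wide intervals therefore follow from the unconstrained case.

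For $\xi\in(\mathbb R\cup\{-\infty\})^n$, define

$$\mathcal S_\xi V(y):=\max\Big\{V(y),\ \max_{s\in F(y)}\big[\xi_s+V(y-1_s)\big]\Big\}.$$

This operator describes a customer who is known to pay $\xi_s$ for slot $s$. The next lemma, proved in Appendix B, relates it to logit pricing in both directions.

**Lemma 6.** *(i) Let $\omega_L(w):=L^{-1}W(\sum_se^{Lw_s})$. If $w^L\to w$ in $(\mathbb R\cup\{-\infty\})^n$ as $L\to\infty$, then $\omega_L(w^L)\to\max\{0,\max_sw_s\}$.*

*(ii) For unconstrained prices and every $\theta$, there is a random vector $\xi\in\mathbb R^n$ such that $\mathcal T_\theta V=(1-\lambda)V+\lambda\,\mathbb E[\mathcal S_\xi V]$ for all $V$.*

For finite $\xi$, the choice $b=L$ and $a_s=e^{L\xi_s}$ gives $\phi_\theta(\gamma)=\omega_L(\xi-\gamma)$. By part (i), $\mathcal S_\xi$ is thus a pointwise limit of unconstrained Bellman operators with $\lambda=1$, and the convergence carries over to compositions. Entries $\xi_s=-\infty$ are obtained by a further limit. Inequality (2) is preserved under all these limits.

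### 4.1. Proof of Small Demand Theorem

*Part (ii).* If $V_0$ violates (2), then so does $V_1$ for any $\theta$ and small $\lambda$.

Otherwise, some representation satisfies (2) with equality and has $\gamma_s^0(q_i)<\gamma^0_s(y)$ for some $i$ and $s$. Then $s\in F(q_i)\subseteq F(y)$. Let $\xi_s:=\gamma^0_s(y)$, and let the other entries of $\xi$ be $-\infty$. The function $\mathcal S_\xi V_0-V_0$ is non-negative, vanishes at $y$ and is positive at $q_i$. It therefore violates (2) for this representation.

By Lemma 6(i), the function $\phi_\theta(\gamma^0(\cdot))$ violates the same inequality for some $\theta$. Since $V_0$ satisfies it with equality, $V_1=V_0+\lambda\phi_\theta(\gamma^0(\cdot))$ violates it for every $\lambda>0$.

*Part (i).* We let a seller at $y$ copy the prices of a seller at $q_i$, for as long as this keeps (2) tight for the terminal value. When the copying stops, stability provides a gain that outweighs the accumulated error. Throughout, $\lambda t\le\Lambda\le1/2$ and $\tau\le t$.

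*Step 1: Uniform estimates.* Let $G_\tau:=V_\tau-V_0$ and $K:=\max_{\theta\in\Theta,\,y\in Y}\phi_\theta(\gamma^0(y))$. Monotonicity of the Bellman operators gives $0\le G_\tau\le\tau\lambda K$ by induction. Hence, for $s\in F(y)$,

$$|\gamma^\tau_s(y)-\gamma^0_s(y)|\le K\Lambda,\qquad|\phi_\theta(\gamma^\tau(y))-\phi_\theta(\gamma^0(y))|\le K\Lambda.\tag{3}$$

Let $O(y):=\{s\in F(y)\mid m_s(y,\theta)>0\}$, which does not depend on $\theta\in\Theta$. Choose $\Lambda$ with $2K\Lambda<\min_{y,s,\theta}|m_s(y,\theta)|$. By (3) and Lemma 5(ii), optimal prices at $y$ open exactly the slots in $O(y)$, in every step.

These prices lie in a bounded set that does not depend on $\Lambda$. So there is a $\pi\in(0,1]$, independent of $\Lambda$, such that every open slot has $\Pi_s\ge\pi$.

*Step 2: Flat states.* The weight vectors on $Y$ with a given barycentre form a polytope, and (2) is linear in the weights. It therefore suffices to check finitely many representations. Those for which $V_0$ satisfies (2) strictly remain valid for small $\Lambda$.

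Fix one of the others and write $q_i=y+u_i$. Call $z\in Y$ *flat* if all $z+u_i$ lie in $Y$ and $V_0(z)=\sum_i\mu_iV_0(z+u_i)$. For flat $z$, define

$$D^i_\tau(z):=G_\tau(z)-G_\tau(z+u_i),\qquad\delta_i(z,\theta):=\phi_\theta(\gamma^0(z))-\phi_\theta(\gamma^0(z+u_i)).$$

The state $y$ is flat, and we must show that $\sum_i\mu_iD^i_t(y)\ge0$. Stability gives $\gamma^0(z+u_i)\ge\gamma^0(z)$, and hence $\delta_i(z,\theta)\ge0$. By (1) and (3),

$$D^i_\tau(z)\ge\lambda\sum_{\sigma=1}^\tau\big[\delta_i(z,\theta_\sigma)-2K\Lambda\big].\tag{4}$$

Call a flat state $z$ *strict* if $\gamma_s^0(z+u_i)>\gamma^0_s(z)$ for some $i$ and some $s\in O(z)$. Otherwise, call it *neutral*.

*Step 3: Strict states.* Let $z$ be strict, with indices $i=i(z)$ and $s$ as above. Suppose that $\delta_i(z,\theta)=0$, and let $d$ be optimal for $\gamma^0(z+u_i)$. Then

$$R_\theta(d,\gamma^0(z))\ge R_\theta(d,\gamma^0(z+u_i))=\phi_\theta(\gamma^0(z)).$$

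So $d$ is optimal for $\gamma^0(z)$, and it opens $s$. This makes the displayed inequality strict, which is impossible. By compactness, there is therefore a $\delta>0$ such that

$$\mu_{i(z)}\,\delta_{i(z)}(z,\theta)\ge\delta\quad\text{for all strict }z\text{ and all }\theta\in\Theta.\tag{5}$$

*Step 4: Neutral states.* Let $z$ be neutral. For all $i$ and all $s\in O(z)$, we have $\gamma^0_s(z+u_i)=\gamma_s^0(z)<\infty$. Consequently, $z-1_s$ is flat and

$$V_0(z-1_s)-V_0(z+u_i-1_s)=V_0(z)-V_0(z+u_i).\tag{6}$$

Prices that are optimal for $\gamma^0(z)$ earn the same amount for $\gamma^0(z+u_i)$, so $\delta_i(z,\theta)=0$. Thus $m_s(z+u_i,\theta)\le m_s(z,\theta)$ for all $s\in F(z+u_i)$, with equality on $O(z)$. It follows that $O(z+u_i)=O(z)$.

With $\tau\ge1$ steps remaining, use at $z$ the prices that are optimal at $z+u_i$. The immediate revenues agree, so (6) gives

$$D^i_\tau(z)\ge\sum_{s\in O(z)\cup\{0\}}p^i_{s,\tau}(z)\,D^i_{\tau-1}(z-1_s).\tag{7}$$

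Here the transition probabilities satisfy $p^i_{s,\tau}(z)\in[\lambda\pi,\lambda]$ for $s\in O(z)$, and $p^i_{0,\tau}(z)\in[1-\lambda,1]$.

*Step 5: Summing over paths.* Start from $(y,t)$ and apply (7) until the state is strict or no time remains. This bounds $D^i_t(y)$ from below by a weighted sum over paths. The set of paths does not depend on $i$.

A path contains $m\le N:=\sum_s\bar x_s$ orders. Since $(1-\lambda)^t\ge1/2$, its weight $w_i$ satisfies

$$\tfrac12\pi^N\lambda^m\le w_i\le\lambda^m\quad\text{for every }i.$$

A path that ends with no time remaining contributes zero. By (4) and (5), a path that ends at a strict state $z$ with $\tau$ steps remaining contributes

$$\sum_i\mu_iw_iD^i_\tau(z)\ge\tau\lambda^{m+1}\Big(\tfrac12\pi^N\delta-2K\Lambda\Big).$$

This is non-negative once $4K\Lambda\le\pi^N\delta$. Taking the smallest $\Lambda$ over the finitely many representations completes the proof. ∎

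### 4.2. Proof of Classification Theorem

In this section, $Y=\mathbb Z^n_+$ and prices are unconstrained. For $x\in Y$ and $i,j\in S$, let

$$h_{ij}(x):=V(x+1_i+1_j)-V(x+1_i)-V(x+1_j)+V(x).$$

Consider the following conditions, each required at every $x\in Y$:

$$h_{ii}\le0,\qquad h_{ii}\le h_{ij}\le0\qquad\text{for all }i\text{ and all }j\ne i,\tag{8}$$

$$h_{ij}\le\max\{h_{ik},h_{jk}\}\qquad\text{for all distinct }i,j,k.\tag{9}$$

Appendix C derives the next lemma from standard discrete convex analysis.

**Lemma 7.** *(i) A function is M♮-concave if and only if it satisfies (8) and (9).*

*(ii) Every self-supporting function satisfies (8), and every M♮-concave function is self-supporting.*

*(iii) If $V$ is M♮-concave, then so is $\mathcal S_\xi V$.*

The following proposition treats one step. Its second part exploits the familiar fact that Minkowski sums of lattice sets can have holes (see Danilov and Koshevoy, 2004).

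**Proposition 8.** *(i) If $V$ is self-supporting, then $V$ and $\mathcal T_\theta V$ are concave-extensible.*

*(ii) If $\mathcal S_\xi V$ is concave-extensible for all $\xi$, then $V$ is self-supporting.*

*Proof.* (i) Let $y=\sum_i\mu_iq_i$ be a representation. Each $q_i$ and its successors lie in $Y_y$, where $V\le\ell_y$. Moreover, $\gamma^{\ell_y}(q_i)\ge\gamma^V(y)$. Therefore

$$\mathcal T_\theta V(q_i)\le\mathcal T_\theta\ell_y(q_i)\le\ell_y(q_i)+\lambda\phi_\theta(\gamma^V(y)).$$

The right-hand side averages to $\mathcal T_\theta V(y)$. Setting $\lambda=0$ gives the claim for $V$.

(ii) Fix $y$ and $z\in Y_y$, and let $g:=V-\ell_y$ and $J:=F(y)\cup\{0\}$. Then $g(y-1_s)=0$ for all $s\in J$. Let $\xi_s:=\gamma^V_s(y)$ for $s\in F(y)$, and let the other entries be $-\infty$. The function $U:=\mathcal S_\xi V-\ell_y$ is concave-extensible, and for $w\in Y_y$ it satisfies

$$U(w)=\max_{j\in F(w)\cup\{0\}}g(w-1_j).$$

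In particular, $U(y)=0$, and $U(w+1_j)\ge g(w)$ for all $w\in Y_y$ and $j\in J$.

The simplex with vertices $y-1_s$, $s\in J$, has barycentre $c:=y-|J|^{-1}\sum_{j\in J}1_j$, and its affine hull contains $z$. For small $\varepsilon>0$, we can therefore write $c$ as a convex combination $\varepsilon z+\sum_{s\in J}\nu_s(y-1_s)$ with positive weights. This gives the representation

$$y=\frac1{|J|}\sum_{j\in J}\Big[\varepsilon(z+1_j)+\sum_{s\in J}\nu_s(y-1_s+1_j)\Big].$$

Applying (2) to $U$ yields $0\ge\varepsilon g(z)$. ∎

The next proposition treats the second step. The idea of detecting a failure of gross substitutes by convolving and then testing submodularity goes back to Lehmann et al. (2006).

**Proposition 9.** *(i) If $V$ is M♮-concave, then $\mathcal T_\theta V$ is self-supporting.*

*(ii) If $\mathcal S_{\xi'}\mathcal S_\xi V$ is concave-extensible for all $\xi$ and $\xi'$, then $V$ is M♮-concave.*

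*Proof.* (i) By Lemmas 6(ii) and 7(iii), $\mathcal T_\theta V$ is an average of M♮-concave functions. Each is self-supporting by Lemma 7(ii), and so is their average.

(ii) By Proposition 8(ii), every $\mathcal S_\xi V$ is self-supporting and hence satisfies (8). Taking all $\xi_s=-\infty$ shows that $V$ satisfies (8).

To prove (9), fix $x$ and distinct $i,j,k$, labelled so that $h_{ik}(x)\ge h_{jk}(x)$. This means that

$$A:=V(x+1_i+1_k)-V(x+1_i)\ge V(x+1_j+1_k)-V(x+1_j).$$

Let $\xi_k:=A$, let the other entries be $-\infty$, and let $U:=\mathcal S_\xi V$. Then

$$\begin{aligned}
U(x+1_i+1_k)&=A+V(x+1_i),&U(x+1_k)&\ge V(x+1_k),\\
U(x+1_j+1_k)&=A+V(x+1_j),&U(x+1_i+1_j+1_k)&\ge A+V(x+1_i+1_j).
\end{aligned}$$

The inequality $h_{ij}\le0$ for $U$ at $x+1_k$ now gives

$$V(x+1_i+1_j)-V(x+1_i)-V(x+1_j)\le A-V(x+1_k).$$

Adding $V(x)$ to both sides yields $h_{ij}(x)\le h_{ik}(x)$. By Lemma 7(i), $V$ is M♮-concave. ∎

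We can now prove Theorem 2. Since $\mathcal S_\xi$ is a limit of Bellman operators, Proposition 8 gives part (i). Similarly, Proposition 9(ii) shows that every member of $\mathcal K_2$ is M♮-concave. Conversely, if $V_0$ is M♮-concave, then $V_0$ and $V_1$ are self-supporting, so $V_0$, $V_1$ and $V_2$ are concave-extensible. This gives part (ii).

If $n\le2$, condition (9) is vacuous. By Lemma 7, the self-supporting functions are then exactly the M♮-concave ones. Proposition 9(i) can be iterated, so $\mathcal K_t=\mathcal K_2$ for all $t\ge2$.

Let $n\ge3$ and suppose that $V_0\in\mathcal K_3$. Take $\lambda=1$. For every $\theta$, all functions $\mathcal S_{\xi'}\mathcal S_\xi\mathcal T_\theta V_0$ are concave-extensible, so $\mathcal T_\theta V_0$ is M♮-concave.

Fix $b=1$. By Lemma 5(iii), for $i\neq j$ the second differences of $\mathcal T_\theta V_0$ at the origin have the form

$$h_{ij}(0)=\text{const}+W(c_{ij}a_i+c_{ji}a_j)-W(c_ia_i)-W(c_ja_j),$$

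with positive constants $c_{ij}$ and $c_i$ determined by $V_0$. These are real-analytic functions of $a\in(0,\infty)^n$. Since $W''<0$, the derivative $\partial^2/\partial a_i\partial a_j$ is negative for $h_{ij}(0)$, while it vanishes for $h_{ik}(0)$ if $k\notin\{i,j\}$.

Hence no two of $h_{12}(0)$, $h_{13}(0)$ and $h_{23}(0)$ coincide identically, and they are pairwise distinct for almost every $a$. The largest of them then violates (9), which is a contradiction. So $\mathcal K_3=\emptyset$, and $\mathcal K_t\subseteq\mathcal K_3$ for $t\ge3$. ∎

### 4.3. Proof of Impossibility Theorem

We prove Theorem 3. Let $U_t^L:=bV_t/L$, so that $U_0^L\to0$. By Lemma 5(iii),

$$U^L_t(y)=U^L_{t-1}(y)+\lambda\,\omega_L(w^L),\qquad w^L_s:=\xi^t_s-\gamma_s^{U^L_{t-1}}(y)+\frac{br-1}L.$$

By Lemma 6(i) and induction, $U^L_t$ converges to the solution of

$$U_0=0,\qquad U_t=(1-\lambda)U_{t-1}+\lambda\,\mathcal S_{\xi^t}U_{t-1}.$$

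Each $U_t$ is non-decreasing in $y$, so slots with $\xi^t_s=0$ can be ignored in the maximum. Thus $U_3(y)$ is the largest expected number of customers served in the following problem. Three customers accept the slots $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, respectively. They come in this order, each shows up independently with probability $\lambda$, and each must be assigned on arrival.

At the states $(1,1,1)$, $(0,1,2)$ and $(2,1,0)$, a unit can be reserved for every customer. The reserved slots are $1,3,2$, then $2,3,3$, and then $1,1,2$. Hence

$$U_3(1,1,1)=U_3(0,1,2)=U_3(2,1,0)=3\lambda.$$

Now remove one unit of slot 3 from each of the first two states. At both $(1,1,0)$ and $(0,1,1)$, the last two customers yield $2\lambda$ if the first takes nothing. Serving the first customer at $(1,1,0)$ leaves a unit that only one later customer accepts. Serving the first customer at $(0,1,1)$ leaves a unit that both accept. Serving is optimal in both cases, and so

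$$\begin{aligned}
U_3(1,1,0)&=(1-\lambda)2\lambda+\lambda(1+\lambda)=3\lambda-\lambda^2,\\
U_3(0,1,1)&=(1-\lambda)2\lambda+\lambda(1+2\lambda-\lambda^2)=3\lambda-\lambda^3.
\end{aligned}$$

The opportunity cost of slot 3 is thus $\lambda^2$ at the midpoint $(1,1,1)$, but only $\lambda^3$ at the endpoint $(0,1,2)$. So $U_3$ is not stable. The customer described by $\xi^4$ offers $\lambda^2$ for slot 3, which gives

$$U_4(1,1,1)=U_4(2,1,0)=3\lambda,\qquad U_4(0,1,2)=3\lambda+\lambda(\lambda^2-\lambda^3).$$

Multiplying by $L/b$ proves the theorem. ∎

## 5. Illustrative Examples

*A counterexample for every arrival probability.* We take the time-invariant demand parameters and the price interval from the example of Lebedev et al. (2019b). Only the capacities and the cost are changed, as listed in Table 1.

*Table 1: Parameters of the counterexample.*

| $I$ | $r$ | $b$ | $\beta$ | $\bar x$ | $C(x)$ |
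|---|---|---|---|---|---|
| $[0,2]$ | $1$ | $1$ | $(2,0)$ | $(3,1)$ | $x_1x_2$ |

The three assumptions of their Theorem 2 hold:

1. The marginal costs of the two slots are $x_2$ and $x_1$, which are at most $r+\bar d=3$.
2. Each marginal cost is strictly increasing in the orders of the other slot.
3. On the state space, $C$ equals the convex function $\max\{0,x_1+3x_2-3\}$.

For $j=0,1,2$, the value with one step remaining at $x=(j,0)$ is $\lambda\phi_\theta(0,j)$. The function $\phi_\theta$ is a maximum of affine functions, so concave extensibility requires

$$2\phi_\theta(0,1)=\phi_\theta(0,0)+\phi_\theta(0,2).$$

Under this equality, a price vector $d$ that is optimal for $j=1$ is also optimal for $j=0$ and $j=2$. We have $0<\phi_\theta(0,j)\le W(e^2+1)<2$. By Lemma 5(ii), $d_1=\phi_\theta(0,j)$ for all three $j$, so the three values are equal. The same lemma at $j=0$ shows that $d$ opens slot 2, so $R_\theta(d,(0,j))$ is strictly decreasing in $j$. This is a contradiction.

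The value function is therefore not concave-extensible for any $\lambda>0$. The argument is unchanged if available slots may not be closed.

The proof in Lebedev et al. (2019b, Appendix B.4) compares points within one unit cube, and concludes that the concave closure is affine on the simplex formed by a state and its successors. That conclusion amounts to Definition 3, and it fails here. The plane that interpolates $-C$ at $(1,0)$, $(2,0)$ and $(1,1)$ is $-x_2$, which lies below $-C$ at $(0,1)$.

*The classes are distinct.* The function $-(y_1+2y_2)^2$ is stable. It is not self-supporting, because $h_{11}=-2>-4=h_{12}$. The function $-(y_1+y_3)^2-(y_2+y_3)^2$ is a sum of two M♮-concave functions, so it lies in $\mathcal K_1$. It does not lie in $\mathcal K_2$, because $h_{12}=0>-2=h_{13}=h_{23}$.

*Bounded prices.* The positive result for two slots needs unconstrained prices, even under time-invariant demand. Fix any cost with $\bar x=(4,2)$, any bounded $I$ and any $b$. Set $\lambda=1$ and $\beta_2=b\underline d$.

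As $r\to\infty$, $V_4/r$ tends to the largest expected number of orders. Now let $\beta_1\to\infty$. In the limit, slot 1 is chosen whenever it is open, and slot 2 alone is chosen with probability $1/2$ at its lowest price. The limiting values are $4$ at $y=(4,0)$ and $13/8$ at $y=(0,2)$.

At the midpoint $(2,1)$, taking three orders requires selling slot 2 within two attempts. The value there is at most $2+3/4=44/16$, which is less than the average $45/16$. By continuity, concavity fails for some finite $r$ and $\beta_1$ and some $\lambda<1$.

## 6. Conclusions and Future Work

Apart from ties, the small demand theorem of Lebedev et al. (2019b) holds for all demand parameters exactly when the terminal value is stable. Under unconstrained prices and arbitrary time-varying demand, one step requires a self-supporting terminal value and two steps require an M♮-concave one. With three or more slots, no terminal value suffices for three steps. Reducing the arrival probability does not restore a uniform guarantee for four steps. A concave approximation therefore cannot be justified as exact by the shape of the cost alone.

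We have not treated ties in Theorem 1, and the threshold $\Lambda$ in its proof is not optimised. Theorems 2 and 3 also leave open which costs guarantee concavity at all times when prices are unconstrained and demand is time-invariant. By Corollary 4, an inductive proof for three or more slots would need a hypothesis that involves the popularities themselves.

## Appendix A. Proof of Lemma 5

For $\rho\in\mathbb R$, let

$$H(\rho):=\sum_{s:\,\gamma_s<\infty}\max\Big\{0,\ \max_{d_s\in I}e^{\beta_s-bd_s}(r+d_s-\gamma_s-\rho)\Big\}.$$

The inner maximum is attained only at the point of $I$ nearest to $\gamma_s-r+\rho+1/b$. It has the sign of $r+\bar d-\gamma_s-\rho$. The function $H$ is non-negative, non-increasing in $\rho$, and continuous in $\rho$, $\theta$ and the finite entries of $\gamma$. Hence $H(\rho)=\rho$ has a unique solution $\rho^*\ge0$, which depends continuously on these data.

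Clearing the denominator shows that $R_\theta(d,\gamma)\le\rho^*$ is equivalent to

$$\sum_{s\text{ open}}e^{\beta_s-bd_s}(r+d_s-\gamma_s-\rho^*)\le H(\rho^*).$$

This always holds, with equality exactly when every slot attains its maximum in $H$. So $\phi_\theta(\gamma)=\rho^*$, and (ii) follows. Monotonicity and the Lipschitz bound follow from $\Pi_s\ge0$ and $\sum_s\Pi_s\le1$, together with the option to close slots.

For $I=\mathbb R$, the equation $H(\rho)=\rho$ reads $b\rho\,e^{b\rho}=\sum_sa_se^{-b\gamma_s}$. This is (iii). ∎

## Appendix B. Proof of Lemma 6

(i) The sum $\sum_se^{Lw^L_s}$ lies between its largest term and $n$ times that term. The claim follows because $W$ is non-negative and increasing, and $W(u)/\ln u\to1$ as $u\to\infty$.

(ii) The vector $\xi$ plays the role of the virtual values of Myerson (1981). Its construction uses the complete monotonicity of $1/(1+W)$. Properties of this kind are known (see Kalugin et al., 2012), and we give a short argument.

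Let $f$ be completely monotone on $(0,\infty)$. Since $W'=e^{-W}/(1+W)$, we have

$$-\frac{\mathrm d}{\mathrm du}f(W(u))=f_1(W(u)),\qquad f_1(w):=\frac{-f'(w)\,e^{-w}}{1+w}.$$

The function $f_1$ is a product of completely monotone functions, so it is completely monotone. Starting from $f(w)=1/(1+w)$, induction shows that $1/(1+W)$ is completely monotone.

This function equals $1$ at zero and vanishes at infinity. By Bernstein's theorem (Feller, 1971, Section XIII.4), there is a random variable $Z>0$ with $\mathbb E[e^{-uZ}]=1/(1+W(u))$ for all $u\ge0$.

Let $E_1,\dots,E_n$ be standard exponential variables, independent of each other and of $Z$. Define $\xi_s:=b^{-1}\ln(a_sZ/E_s)$. With $u:=\sum_sa_se^{-b\gamma_s}$, we obtain

$$\Pr\Big(\max_s(\xi_s-\gamma_s)>\rho\Big)=1-\mathbb E\big[\exp(-Zue^{-b\rho})\big]=\frac{W(ue^{-b\rho})}{1+W(ue^{-b\rho})}.$$

Integrating over $\rho>0$ and substituting $v=ue^{-b\rho}$ gives

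$$\mathbb E\Big[\max\big\{0,\max_s(\xi_s-\gamma_s)\big\}\Big]=\frac1b\int_0^u\frac{W(v)}{v(1+W(v))}\,\mathrm dv=\frac{W(u)}b=\phi_\theta(\gamma).$$

Setting $\gamma=\gamma^V(y)$ proves the claim. ∎

## Appendix C. Proof of Lemma 7

We extend functions on $\mathbb Z_+^n$ by $-\infty$, and set $h_{ij}:=0$ if $i=0$ or $j=0$. We use three results from Murota (2003).

- **Local exchange** (Theorem 6.4, applied after adding a coordinate that makes the coordinate sum constant). A function $V:\mathbb Z^n_+\to\mathbb R$ is M♮-concave if and only if, at every $x$,
$$h_{ij}+h_{kl}\le\max\{h_{ik}+h_{jl},\ h_{il}+h_{jk}\}\tag{10}$$
for all $i,j,k,l\in S\cup\{0\}$ with $\{i,j\}\cap\{k,l\}=\emptyset$.
- **Operations** (Theorem 6.15). M♮-concavity is preserved by adding an affine function and by fixing coordinates at zero. It is also preserved by supremal convolution with an M♮-concave function, provided that the result never equals $+\infty$.
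- **Local optimality** (Theorem 6.26). A point $y$ in the domain of an M♮-concave function $g$ is a maximiser if $g(y+1_i-1_j)\le g(y)$ for all $i,j\in S\cup\{0\}$.

(i) The instances of (10) that contain the index $0$ are exactly (8) and (9). It remains to derive the others. Conditions (8) and (9) give

$$h_{ij}\le\max\{h_{ik},h_{jk}\}\quad\text{for all }i,j,k\in S\text{ with }k\notin\{i,j\},\tag{11}$$

including the case $i=j$. In (10), we may assume by symmetry that $h_{ij}\ge h_{kl}$. By (11), we may also assume that $h_{ik}\ge h_{ij}$. If $h_{jl}\ge h_{kl}$, we are done. Otherwise $h_{jl}<h_{kl}\le h_{ij}$, and (11) gives both $h_{il}\ge h_{ij}$ and $h_{jk}\ge h_{kl}$. So (10) holds.

(ii) Let $g:=V-\ell_y$, which vanishes at $y$ and at every $y-1_i$ with $i\in F(y)$. For $i\in F(y)$, we have $g(y+1_i)=h_{ii}(y-1_i)$. For distinct $i,j\in F(y)$ and $x:=y-1_i-1_j$, we have

$$g(x)=h_{ij}(x),\qquad g(y+1_i-1_j)=h_{ii}(x)-h_{ij}(x).$$

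If $V$ is self-supporting, all these values are non-positive for every $y$, which is (8). If $V$ is M♮-concave, then so is the restriction of $g$ to $Y_y$. By (8) and the same identities, $y$ is a local maximiser of this restriction. Hence $g\le0$ on $Y_y$.

(iii) Consider the function that equals $0$ at the origin, $\xi_s$ at $1_s$, and $-\infty$ elsewhere. It satisfies the exchange inequality of Definition 4 with equality on its domain, so it is M♮-concave. Its supremal convolution with $V$ is $\mathcal S_\xi V$. ∎

## References

Asdemir, K., Jacob, V. S., Krishnan, R. (2009). Dynamic pricing of multiple home delivery options. *European Journal of Operational Research* 196, 246–257.

Danilov, V. I., Koshevoy, G. A. (2004). Discrete convexity and unimodularity I. *Advances in Mathematics* 189, 301–324.

Dong, L., Kouvelis, P., Tian, Z. (2009). Dynamic pricing and inventory control of substitute products. *Manufacturing & Service Operations Management* 11, 317–339.

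Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Fujishige, S., Yang, Z. (2003). A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research* 28, 463–469.

Kalugin, G. A., Jeffrey, D. J., Corless, R. M., Borwein, P. B. (2012). Stieltjes and other integral representations for functions of Lambert W. *Integral Transforms and Special Functions* 23, 581–593.

Lebedev, D., Goulart, P., Margellos, K. (2019a). A concave value function extension for the dynamic programming approach to revenue management in attended home delivery. arXiv:1903.06647.

Lebedev, D., Goulart, P., Margellos, K. (2019b). Dynamic programming for optimal delivery time slot pricing. arXiv:1910.11757.

Lebedev, D., Goulart, P., Margellos, K. (2020). Gradient-bounded dynamic programming for submodular and concave extensible value functions with probabilistic performance guarantees. arXiv:2006.02910.

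Lehmann, B., Lehmann, D., Nisan, N. (2006). Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior* 55, 270–296.

Mahajan, S., van Ryzin, G. (2001). Stocking retail assortments under dynamic consumer substitution. *Operations Research* 49, 334–351.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Murota, K. (2016). Discrete convex analysis: A tool for economics and game theory. *Journal of Mechanism and Institution Design* 1, 151–273. arXiv:2212.03598.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research* 6, 58–73.

Suh, M., Aydin, G. (2011). Dynamic pricing of substitutable products with limited inventories under logit demand. *IIE Transactions* 43, 323–331.

Sun, S., Udwani, R. (2026). Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting. arXiv:2611.18421.

Yang, X., Strauss, A. K. (2017). An approximate dynamic programming approach to attended home delivery management. *European Journal of Operational Research* 263, 935–945.
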